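# The Exact Price of Training in Compressed Form for Smooth, Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large model can be compressed after training or kept compressed throughout. Clustered Compositional Embeddings (Tsang and Ahle, 2023) aim to reach the quality of the first approach at the cost of the second. We determine how closely any black-box first-order method can do this, in the worst case over smooth, strongly convex losses with condition number $\kappa$, as the dimension grows. The method has unlimited memory and computation and subexponentially many exact gradients, but it evaluates the loss only at models with $b$ bits per original parameter.

The best relative squared error of a model trained and stored at this rate is exactly
$$D=\Big(1+\tfrac{4\kappa}{(\kappa+1)^2}(4^b-1)\Big)^{-1},$$
whereas compression after training achieves $4^{-b}$. If the final model is a clustered or pruned table with $o(1)$ bits per parameter, the best ratio of its expected squared error to that of post-training compression is exactly $(1-\frac{\kappa-1}{\kappa+1}\sqrt D)^{-1}$, up to an additive error that decays exponentially with the number of queries. The ratio is $(\kappa+1)/2$ when training also uses $o(1)$ bits per parameter. Making it constant takes $\frac12\log_2\kappa-O(1)$ bits for every parameter of the uncompressed model.

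## 1 Introduction

An embedding table assigns a vector in $\mathbb R^{d_2}$ to each of $d_1$ IDs. Once the table has been trained, k-means can replace its rows by a small codebook and one pointer per ID. This makes the model cheap to serve, but training still involves all $d_1d_2$ parameters.

Hashing keeps the table small from the start, at the price of merging unrelated IDs. Tsang and Ahle (2023) proposed Clustered Compositional Embeddings (CCE) to close the gap between these two approaches. CCE alternates between training a small table and clustering the embeddings it produces, and it competes with post-training quantization in their experiments. Their theorem covers a dense variant applied to least squares. They remark that arbitrary losses are out of reach, since some may need a full table.

This leaves open whether the gap can be closed for well-behaved losses. The same question arises for sparse training and quantization-aware training. We answer it for smooth, strongly convex losses. A gap exists at every condition number $\kappa>1$, and we compute it exactly.

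*Why is there a gap?* Split the optimal table into a compressible part and an incompressible remainder. Quantization will discard the remainder, so fitting it may seem unnecessary. However, the gradient can withhold all information about the compressible part until the remainder has been fitted. Dense training then finds the right clustering, while compressed training never sees it. The condition number determines how much can be withheld.

Our contributions are as follows. All are worst-case, high-dimensional results in the query model of Section 2.1, which does not charge for computation.

- We find the distortion–rate function of training (Theorem 3.1). The quantity $1/D-1$, which is $4^b-1$ for compression after training, is multiplied by exactly $4\kappa/(\kappa+1)^2$.
- We find the exact factor by which rate-$b$ training falls short of post-training k-means in squared error, for final tables of vanishing rate (Theorem 3.2). The factor is $\Theta(1+\kappa/4^b)$, and it is the same for magnitude pruning. Beating it takes exponentially many queries, while dense gradient descent approaches factor 1 in logarithmically many.
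- We show that the gap also appears in the loss, and that up to a constant factor it survives a polynomial enlargement of the final codebook (Theorems 3.2 and 3.3).

## 2 Background and Related Work

Training a large model and then compressing it often works better than training a small one (Z. Li et al., 2020). Several lines of theory bear on this observation.

**Particular algorithms.** H. Li et al. (2017) and Nikdan et al. (2026) analyze the error floors of specific low-precision methods. Roulet et al. (2015) analyze gradient descent with a k-means projection. These results do not limit what other methods could achieve.

**Computational hardness.** Axiotis and Sviridenko (2021) match the best sparse model using $O(\kappa)$ times as many nonzeros. Lin, Mirrokni and Woodruff (2026) rule out a smaller power of $\kappa$ in polynomial time, under a small-set expansion hypothesis. Such hardness applies equally to methods that train densely. So do limits on what a quantized model can represent (Saab et al., 2026).

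**Quantized gradients.** Lin, Kostina and Hassibi (2022) and Kim (2026) limit the bits communicated per gradient. Precision can accumulate across iterations in their models. We leave gradients exact and limit the points at which they are taken.

**Memory and pruning barriers.** The closest results in aim are those of Brown, Bun and Smith (2022) and Kumar, Luo and Sellke (2024). The first shows that sample-efficient one-pass learners of sparse models can need far more memory than the model occupies. The second gives a barrier to pruning at initialization through robust interpolation. Memory–query tradeoffs in convex optimization (Woodworth and Srebro, 2019; Marsden et al., 2022; Menart et al., 2026) mainly concern memory larger than one iterate. We know of no earlier exponential separation between compressed training and post-training compression for strongly convex losses.

### 2.1 Compressed Models as Unions of Subspaces

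Identify tables with $\mathbb R^N$, where $N=d_1d_2$, and use the Frobenius norm. The loss $f$ is $\mu$-strongly convex and $L$-smooth, with known $\mu,L$ and $\kappa=L/\mu>1$. We rescale it so that
$$\mu=1-\beta,\qquad L=1+\beta,\qquad \beta=\frac{\kappa-1}{\kappa+1}.$$
Call this class $\mathcal F_\kappa$, and write $T^*$ for the minimizer. The gradient step $T\mapsto T-\nabla f(T)$ is $\beta$-Lipschitz and fixes $T^*$.

A *method* adaptively queries tables, receives the exact value and full gradient at each, and outputs a table $\hat T$. It may be randomized. Asymptotics refer to $N\to\infty$ with $\kappa,b,\varepsilon$ fixed.

**Definition 2.1.** A method has *rate $b$* if its $t$-th query always lies in a member of a family $\mathcal V_t$ of at most $2^{(b+o(1))N}$ linear subspaces, each of dimension $o(N)$. The families may depend on $t$ and on the method's random seed, but not on $f$. The $o(\cdot)$ terms are uniform in $t$ and the seed. An *output has rate $b$* if it satisfies the same condition.

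Thus a query is described by $(b+o(1))N$ bits and $o(N)$ real coefficients. The following schemes fit this definition.

**Hashed tables** (Weinberger et al., 2009; Shi et al., 2020) have the form $HM$, with $H$ fixed in advance. If $H$ has $o(d_1)$ columns, this is one subspace of dimension $o(N)$, so the rate is 0.

**Sparse CCE** learns $H$, using two pointers per ID into tables of $k$ rows. Including signs, there are at most $(2k^2)^{d_1}$ choices of $H$. The rate is 0 when $k=o(d_1)$ and $\log k=o(d_2)$.

**Dynamic sparse training** (Evci et al., 2020) with $o(N)$ nonzeros has rate 0, even if dense gradients guide the choice of support.

**Quantization-aware training** (Courbariaux et al., 2015) evaluates the loss at $b$-bit weights. It has rate $b$ even if it keeps full-precision master weights.

**Any method with $bN$ bits of memory** between queries has rate $b$, however it decodes that memory into a table.

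## 3 Quantized and Clustered Training

Our results are expressed through three constants:
$$D=\frac1{1+(1-\beta^2)(4^b-1)},\qquad s=\beta\sqrt D,\qquad \Psi=\frac1{1-s}.$$

We give two algorithms. The first refines a base table by a rate-$b$ correction. The second uses it to learn a table in a prescribed class $\mathcal C$.

The first algorithm uses a random spherical code (Shannon, 1959; Sakrison, 1968). Draw $\lceil2^{bN}\rceil$ independent uniformly random lines through the origin, and let $Q(X)$ be the projection of $X$ onto the nearest one. Each $Q_j$ below uses fresh lines.

> **Algorithm 1: Quantized descent.** Input: a base table $A$ and an integer $J$.
>
> 1. Set $Z_0=A$.
> 2. For $j=1,\dots,J$, set $S_j=A+Q_j(Z_{j-1}-A)$ and $Z_j=S_j-\nabla f(S_j)$.
> 3. Return $S_J$ and $Z_J$.

> **Algorithm 2: One epoch of training toward $\mathcal C$.** Input: $C_0\in\mathcal C$ and integers $K,J$.
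>
> 1. Set $\eta=1/K$ and $Y_1=C_0$.
> 2. For $t=1,\dots,K^2$:
>    - Let $\pi_t$ minimize $\mathbb E_\pi\|C-Y_t\|^2+\eta\|\mathbb E_\pi C-C_0\|^2$ over distributions $\pi$ on $\mathcal C$. Let $T_t$ be its mean.
>    - Let $A_t$ be the average of $K$ independent draws from $\pi_t$.
>    - Let $Z_t$ be the second output of Algorithm 1 with base $A_t$.
>    - Set $Y_{t+1}=Y_t+\eta\,(Z_t-sT_t-(1-s)Y_t)$.
> 3. Choose $t$ uniformly and return a draw from $\pi_t$.

The following theorems are proved in the Appendix. Throughout, $\kappa>1$, $b\ge0$ and $\varepsilon\in(0,1)$ are fixed, and $N$ is sufficiently large.

**Theorem 3.1 (The distortion–rate function of training).**

(a) Algorithm 1 with $A=0$ has rate $b$. After $O(\kappa\log(2/\varepsilon))$ queries, its rate-$b$ output $\hat T=S_J$ satisfies, for every $f\in\mathcal F_\kappa$,
$$\mathbb E\|\hat T-T^*\|^2\le(D+\varepsilon)\|T^*\|^2.$$

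(b) For every rate-$b$ method with $e^{o(N)}$ queries and a rate-$b$ output, some $f\in\mathcal F_\kappa$ with $T^*\ne0$ gives, with probability $1-o(1)$,
$$\|\hat T-T^*\|^2\ge(D-\varepsilon)\|T^*\|^2.$$

If the output is unrestricted, both parts hold with $s^2$ in place of $D$, using $\hat T=Z_J$ in (a).

For comparison, quantizing $T^*$ directly achieves $4^{-b}$. At high rates, training in compressed form therefore costs $\frac12\log_2\frac{(\kappa+1)^2}{4\kappa}$ extra bits per parameter. At rate 0 we have $s^2=\beta^2$: in the worst case, subexponentially many queries locate $T^*$ no better than one gradient step from the origin.

We next fix the form of the final model. There are two settings, each with a size parameter $n$.

- **Clustering.** $\mathcal C$ consists of the tables with at most $k$ distinct rows, where $2\le k=o(d_1)$ and $\log k=o(d_2)$. Put $n=d_1$.
- **Pruning.** $\mathcal C$ consists of the tables with at most $k$ nonzero entries, where $k\to\infty$ and $k=o(N)$. Put $n=k$.

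Let
$$\mathrm{OPT}=\min_{C\in\mathcal C}\|C-T^*\|^2.$$
This is the error of exact k-means or magnitude pruning after dense training. By smoothness, the resulting table has excess loss at most $\frac L2\mathrm{OPT}$.

**Theorem 3.2 (The exact gap to post-training compression).** The following hold in both settings.

(a) There are $K,J$ depending only on $\kappa,b,\varepsilon$ with this property. Run $i$ epochs of Algorithm 2, starting from 0 and passing each output to the next epoch. This method has rate $b$, and for every $f\in\mathcal F_\kappa$ it returns $\hat T\in\mathcal C$ with
$$\mathbb E\|\hat T-T^*\|^2\le(1+\varepsilon)\,\Psi\,\mathrm{OPT}+3^{-i}\|T^*\|^2.$$

(b) For every rate-$b$ method with $e^{o(n)}$ queries and output in $\mathcal C$, some $f\in\mathcal F_\kappa$ with $0<\|T^*\|^2=O(k^2\,\mathrm{OPT})$ gives, with probability $1-o(1)$,
$$\|\hat T-T^*\|^2\ge(1-\varepsilon)\,\Psi\,\mathrm{OPT},\qquad f(\hat T)-f(T^*)\ge(1-\varepsilon)\,\frac\Psi4\cdot\frac L2\mathrm{OPT}.$$

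On the instances in (b), the additive term in (a) is negligible after $O(\log k)$ epochs, so the two constants match. By smoothness, (a) also matches the loss bound within a factor of 4.

Since
$$\Psi=(1+s)\Big(1+\frac{(\kappa-1)^2}{4^{b+1}\kappa}\Big),$$
we have $\Psi=\Theta(1+\kappa/4^b)$. Also, $\Psi\le2$ holds exactly when $4^b\ge3(\kappa-1)^2/(4\kappa)$. This requirement counts bits per entry of the *full* table, however small the final table is.

| $\Psi$ | $b=0$ | $b=1$ | $b=2$ | $b=4$ | $b=8$ |
|---|---|---|---|---|---|
| $\kappa=10$ | 5.5 | 2.38 | 1.50 | 1.10 | 1.01 |
| $\kappa=100$ | 50.5 | 13.7 | 4.50 | 1.42 | 1.02 |
| $\kappa=10^4$ | 5000.5 | 1251 | 314 | 21.0 | 1.24 |

*Table 1: The optimal ratio to the post-training squared error.*

One might hope to remove the gap by giving the compressed method a larger final table. A compositional table, for instance, has many more distinct rows than codewords.

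**Theorem 3.3 (Larger outputs).** In the clustering setting, consider any rate-$b$ method with $e^{o(d_1)}$ queries. Let OPT still refer to $k$ clusters.

(a) If the output has rate 0, some $f\in\mathcal F_\kappa$ with $\mathrm{OPT}>0$ gives, with probability $1-o(1)$,
$$\|\hat T-T^*\|^2\ge\frac{1-\varepsilon}{1-s^2}\,\mathrm{OPT}\ge(1-\varepsilon)\frac\Psi2\,\mathrm{OPT}.$$

(b) Fix $a\ge1$. If the output has at most $k'\le k^a$ distinct rows, where $k'=o(d_1)$, some $f\in\mathcal F_\kappa$ with $\mathrm{OPT}>0$ gives, with probability $1-o(1)$,
$$f(\hat T)-f(T^*)\ge c\,16^{-a}\,\Psi\cdot\frac L2\mathrm{OPT}.$$
Here $c>0$ is an absolute constant.

Some notes on these results follow.

*Exact retraining.* Sparse CCE minimizes over all codebooks $M$ in each iteration. The clustering lower bounds permit this. They remain true if one query reveals $f$ and $\nabla f$ on an entire subspace $\{HM\}\in\mathcal V_t$, where $H$ has $o(d_1)$ columns.

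*Least squares.* A quadratic is determined by queries at the origin and the $N$ coordinate tables. Quadratics therefore have no gap in this model, and our bounds are consistent with the theorem of Tsang and Ahle.

*The algorithms.* Their purpose is to establish the constants. Searching the code and computing $\pi_t$ are not efficient, and Algorithm 2 stores a dense auxiliary table. Its update is related to the dual-averaging view of BinaryConnect (Dockhorn et al., 2021), and its sampling step is Maurey's method (Pisier, 1981). When $b=0$ we may take $J=1$. In the clustering setting, every query is then a hashed embedding with $K$ learned hash functions.

## 4 Conclusion

For smooth, strongly convex losses, the worst-case cost of training in compressed form is an explicit function of the condition number and the training rate. Better hash functions, more optimizer state and subexponentially more gradient queries cannot reduce it.

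Our hard losses couple all rows and are accessed as black boxes. We do not claim that recommendation data produces them. The results show that a proof of parity with post-training quantization must use more than smoothness and strong convexity. A natural next case is a sum of terms that each involve a few rows, with a limit on the method's total memory.

## A Proof of the main theorems

Write $\rho=2^{-b}$. Two standard facts, a spherical tail estimate and an interpolation criterion, are postponed to Section A.3.

### A.1 Upper bounds

**Proof of Theorem 3.1(a).** Rotation invariance and the identity $\langle Q(X),X\rangle=\|Q(X)\|^2$ give a number $\alpha\in[0,1]$ such that
$$\mathbb EQ(X)=\alpha X,\qquad \mathbb E\|Q(X)\|^2=\alpha\|X\|^2.$$
Fix $0<\tau<1-\rho^2$. By Lemma A.3, the expected number of lines having squared correlation at least $\tau$ with $X$ tends to infinity. The lines are independent, so one exists with probability $1-o(1)$. Hence $\alpha\ge1-\rho^2-o(1)$. For $b=0$ this bound is trivial.

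Expanding the square gives
$$\mathbb E\|A+Q(Z-A)-T^*\|^2=(1-\alpha)\|A-T^*\|^2+\alpha\|Z-T^*\|^2.$$
Also $\|Z_j-T^*\|\le\beta\|S_j-T^*\|$. Thus $e_j=\mathbb E\|S_j-T^*\|^2$ satisfies $e_1=\|A-T^*\|^2$ and
$$e_{j+1}\le(1-\alpha)e_1+\alpha\beta^2e_j.$$
The ratio $(1-\alpha)/(1-\alpha\beta^2)$ decreases in $\alpha$ and equals $D$ at $\alpha=1-\rho^2$. Therefore
$$e_J\le\big(D+\beta^{2J-2}+o(1)\big)\|A-T^*\|^2,\qquad \mathbb E\|Z_J-T^*\|^2\le\beta^2e_J.\tag{1}$$
When $A=0$, each $S_j$ lies on a line of its code, so the queries and $S_J$ have rate $b$. Taking $J=O(\kappa\log(2/\varepsilon))$ proves both versions of the claim. ∎

**Proof of Theorem 3.2(a).** We first check the rate. In the clustering setting, a query has the form
$$H_1M_1+\dots+H_KM_K+X,$$
where the $H_i$ are assignment matrices and $X$ lies on a code line. This gives $k^{Kd_1}\lceil2^{bN}\rceil=2^{(b+o(1))N}$ subspaces of dimension at most $Kkd_2+1=o(N)$. For pruning, there are $\binom N{Kk}\lceil2^{bN}\rceil$ subspaces of dimension at most $Kk+1$. Both families have rate $b$.

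To analyze one epoch, translate everything so that $T^*=0$. Choose $C^*\in\mathcal C$ with $\|C^*\|^2=\mathrm{OPT}$, and put $\Gamma=\|C^*-C_0\|^2$. Take $K$ large enough that $s^2+\eta\le1$. By (1), we can choose $J$ so that Algorithm 1 guarantees $\mathbb E\|Z\|^2\le(s^2+\eta)\|A\|^2$.

*A potential.* Write $T_\pi$ for the mean of $\pi$, and define
$$F_Y(\pi)=\mathbb E_\pi\|C-Y\|^2+\eta\|T_\pi-C_0\|^2,\qquad W(Y)=\|Y\|^2-s\min_\pi F_Y(\pi).$$
The minimum is attained. Indeed, a minimizing sequence has bounded second moments, so a subsequence converges weakly on the closed set $\mathcal C$. Its means converge, and the second moment is lower semicontinuous.

Let $\pi$ be a minimizer, with mean $T$. Along the segment from $\pi$ to another distribution $\pi'$, the objective is a quadratic with nonnegative initial slope. Hence
$$F_Y(\pi')\ge F_Y(\pi)+\eta\|T_{\pi'}-T\|^2.$$
For any $\Delta$, it follows that
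$$\begin{aligned}F_{Y+\Delta}(\pi')&=F_Y(\pi')+2\langle\Delta,Y-T_{\pi'}\rangle+\|\Delta\|^2\\&\ge F_Y(\pi)+2\langle\Delta,Y-T\rangle+(1-1/\eta)\|\Delta\|^2.\end{aligned}$$
With $\bar Y=sT+(1-s)Y$, we obtain
$$W(Y+\Delta)-W(Y)\le2\langle\Delta,\bar Y\rangle+\|\Delta\|^2/\eta.$$
The algorithm takes $\Delta=\eta(Z-\bar Y)$, so
$$W(Y_{t+1})-W(Y_t)\le\eta\big(\|Z_t\|^2-\|\bar Y_t\|^2\big).\tag{2}$$

*One step.* Condition on the past, and let $v_t=\mathbb E_{\pi_t}\|C\|^2\ge\|T_t\|^2$. Averaging $K$ draws gives $\mathbb E\|A_t\|^2\le\|T_t\|^2+\eta v_t$. Therefore
$$\mathbb E\|Z_t\|^2\le s^2\|T_t\|^2+2\eta v_t.\tag{3}$$
Comparing $\pi_t$ with the point mass at $C^*$ gives
$$2\langle T_t,Y_t\rangle\ge v_t-\mathrm{OPT}-\eta\Gamma+2\langle C^*,Y_t\rangle.$$
Substitute this in the expansion of $\|\bar Y_t\|^2$, and use $\|sC^*+(1-s)Y_t\|^2\ge0$. The result is
$$\|\bar Y_t\|^2\ge s^2\|T_t\|^2+s(1-s)v_t-s\,\mathrm{OPT}-\eta\Gamma.\tag{4}$$

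*Summing.* Initially $W(Y_1)=\|C_0\|^2$. For every $Y$,
$$W(Y)\ge\|Y\|^2-s\|C^*-Y\|^2-\Gamma\ge-\frac s{1-s}\mathrm{OPT}-\Gamma.$$
Insert (3) and (4) into (2), sum over the $K^2$ steps, and divide by $\eta K^2=K$. The average of $\mathbb Ev_t$ is $\mathbb E\|\hat T\|^2$. Since $\Gamma\le2\,\mathrm{OPT}+2\|C_0\|^2$, we get
$$\big(s(1-s)-2\eta\big)\,\mathbb E\|\hat T\|^2\le\big(s+(4+\Psi)\eta\big)\mathrm{OPT}+5\eta\|C_0\|^2.$$
For large enough $K$, and in the original coordinates, this implies
$$\mathbb E\|\hat T-T^*\|^2\le(1+\varepsilon/3)\,\Psi\,\mathrm{OPT}+(\varepsilon/3)\|C_0-T^*\|^2.$$
Iterate over epochs and use $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎

### A.2 Lower bounds

Define
$$z=\frac{\rho\beta}{\sqrt{1-\beta^2}},\qquad\text{so that}\qquad s^2=\frac{z^2}{1+z^2}.$$
We fix $\zeta\in(0,z)$ close to $z$, and then a sufficiently small constant $\delta>0$. Put $r=\sqrt{1+\zeta^2}$.

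All the lower bounds use the next lemma, whose proof we give after its applications. Hiding a direction from an oracle is a classical idea (Nemirovski and Yudin, 1983). Here there are two directions: $g$ is visible but too expensive to represent, and $u$ is hidden from every query that represents $g$ poorly.

**Lemma A.1.** Fix a table $B$ and a subspace $U$ of dimension $o(N)$, with orthogonal projection $P_U$. Let $m\to\infty$. Let $u\in U$ be random, with $\|u\|\le1$ and
$$\Pr\big[|\langle X,u\rangle|>\tfrac\delta2\|X\|\big]\le2e^{-\delta^2m/32}\quad\text{for every fixed }X.\tag{5}$$
Let $g$ be an independent uniform unit vector in $U^\perp$. There is a loss $f\in\mathcal F_\kappa$, determined by $(g,u)$, with
$$T^*=B+g+\zeta u,\qquad f(T^*)=0,$$
on which every rate-$b$ method with $e^{o(m)}$ queries satisfies the following with probability $1-o(1)$.

1. $|\langle\hat T-B,u\rangle|\le\delta\|P_U(\hat T-B)\|$.
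2. If the output has rate 0 and $\lambda=\|\hat T-B\|$, then $|\langle\hat T-B,g\rangle|\le\delta\lambda$ and $f(\hat T)\ge\frac{1-\delta}2(1+\lambda^2)$.

This remains true if a query may reveal $f$ and $\nabla f$ on a whole subspace $V\in\mathcal V_t$ with $\dim P_UV=o(m)$.

The probability includes the choice of $(g,u)$. Averaging then yields a single loss on which the conclusions hold with probability $1-o(1)$ over the method's seed.

When $\|u\|=1$ and the output has rate 0, the two conclusions give
$$\|\hat T-T^*\|^2\ge\lambda^2+r^2-2\delta(1+\zeta)\lambda\ge(1-2\delta)(\lambda^2+r^2).\tag{6}$$

**Proof of Theorem 3.1(b).** First let the output be unrestricted. For a method with $q=e^{o(N)}$ queries, put $m=\lceil\sqrt{N(1+\log q)}\rceil$. Then $m=o(N)$ and $q=e^{o(m)}$.

Take $B=0$, let $U$ consist of $m$ coordinates, and give $u$ independent uniform entries $\pm1/\sqrt m$ there. Hoeffding's inequality gives (5). Since $g\perp U$, the first conclusion of Lemma A.1 implies $|\langle\hat T-g,u\rangle|\le\delta\|\hat T-g\|$. Thus
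$$\frac{\|\hat T-T^*\|^2}{\|T^*\|^2}\ge\frac{(1-\delta^2)\zeta^2}{1+\zeta^2},$$
which can be made arbitrarily close to $s^2$.

If the output has rate $b$, extend the method by querying $\hat T$ and returning $\hat T-\nabla f(\hat T)$. The extended method has rate $b$, and its squared error is at most $\beta^2\|\hat T-T^*\|^2$. The bound just proved gives the constant $s^2/\beta^2=D$. ∎

**Proof of Theorem 3.2(b).** We will construct a coordinate subspace $U$, a table $B\in U$, and a random unit vector $u\in U$ satisfying (5) with $m=\Theta(n)$, such that
$$B+ru\in\mathcal C,\qquad \operatorname{dist}(B,\mathcal C)^2\ge(1-\delta)r^2,\qquad\|B\|^2=O(k^2).\tag{7}$$

Suppose we have done so. The first property gives
$$\mathrm{OPT}\le1+(r-\zeta)^2=2r^2(1-\zeta/r).$$
Every output in $\mathcal C$ has rate 0 and $\lambda^2\ge(1-\delta)r^2$. By (6) and Lemma A.1,
$$\|\hat T-T^*\|^2\ge(1-3\delta)\,2r^2,\qquad f(\hat T)\ge(1-2\delta)\,r^2/2.$$
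Since $\zeta/r\to s$ as $\zeta\to z$, and $L/2\le1$, both claimed ratios follow.

The projection $P_U$ will map $\mathcal C$ into itself. Hence
$$\sqrt{\mathrm{OPT}}\ge\operatorname{dist}(B+\zeta u,\mathcal C)\ge r\sqrt{1-\delta}-\zeta=\Omega(1),$$
which gives $\|T^*\|^2=O(k^2\,\mathrm{OPT})$.

It remains to arrange (7). Since $\mathcal C$ is a cone, we construct $B$ with $\sqrt m$ in place of $r$, and then multiply it by $r/\sqrt m$.

*Clustering.* Let $U$ be the first column, and put
$$n_0=\lfloor d_1/(2k)\rfloor,\qquad n_1=\lfloor\delta d_1/(8k)\rfloor,\qquad m=(k-1)n_1.$$
In the first column of $B$, each odd integer $3,5,\dots,2k-1$ occurs $n_1$ times. The remaining entries are the even integers $2,4,\dots,2k$, each occurring at least $n_0$ times. Give $u$ independent uniform entries $\pm1/\sqrt m$ at the odd values, and zeros elsewhere. Then (5) holds, and $B+\sqrt m\,u$ has $k$ distinct rows.

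To bound $\operatorname{dist}(B,\mathcal C)$, it suffices to consider $k$ centers on the real line. Let $t_i\in[0,1]$ be the distance from center $i$ to the nearest even integer.

An even value at distance less than 1 from the centers can be matched to its nearest center, and these centers are distinct. Match the other even values arbitrarily to the remaining centers. This shows that the even values cost at least $n_0\sum_it_i^2$.

Each center is at distance less than 1 from at most one odd integer. It lowers the cost of each copy of that integer below 1 by at most $1-(1-t_i)^2\le2t_i$. The total cost is therefore at least
$$m+\sum_i(n_0t_i^2-2n_1t_i)\ge m-kn_1^2/n_0\ge(1-\delta)m.$$

*Pruning.* Let $w=\lceil16/\delta^2\rceil$ and $m=\lfloor k/w\rfloor$. Let $B$ have $k+m$ entries equal to 1 and all others 0, and let $U$ be its support. Then $\operatorname{dist}(B,\mathcal C)^2=m$.

Choose $m$ disjoint groups of $w$ coordinates in $U$. In each group, independently set one uniformly random entry of $u$ to $-1/\sqrt m$. All other entries are 0. Then $B+\sqrt m\,u$ has $k$ nonzeros, and $\|\mathbb Eu\|=w^{-1/2}\le\delta/4$.

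Group $j$ contributes to $\langle X,u\rangle$ a variable with range at most $2\|X_j\|/\sqrt m$, where $X_j$ is the restriction of $X$ to that group. Hoeffding's inequality with deviation $\delta\|X\|/4$ gives (5).

In both constructions $\|B\|^2=O(k^2m)$ before scaling, which completes (7). ∎

**Proof of Theorem 3.3.** For (a), take $B=0$, and let $u$ have independent uniform entries $\pm1/\sqrt{d_1}$ in the first column. The table $\zeta u$ has at most two distinct rows, so $\mathrm{OPT}\le1$. By (6), the squared error is at least $(1-2\delta)r^2$. Finally, $r^2\to1+z^2=1/(1-s^2)$ as $\zeta\to z$.

For (b), put
$$\ell=\lfloor\log_2k\rfloor,\qquad m=\ell d_1,\qquad \tau=\tfrac13(2k')^{-1/\ell}\ge\tfrac16\,4^{-a},$$
and let $U$ be the first $\ell$ columns. A ball of radius $\tau\sqrt\ell$ in $\mathbb R^\ell$ has volume at most $(6\tau)^\ell$. A maximal separated set in $[-1,1]^\ell$ therefore contains $2k'$ points at mutual distance at least $\tau\sqrt\ell$.

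Use these points as the rows of a table $B_0\in U$, each at least $d_1/(4k')$ times. Any $k'$ centers leave at least $k'$ of the points at distance at least $\tau\sqrt\ell/2$. Every table with at most $k'$ distinct rows is thus at squared distance at least $\tau^2m/16$ from $B_0$.

Round the first $\ell$ columns of $B_0$ to $\pm1$, independently and without bias. The resulting table $C$ has at most $2^\ell\le k$ distinct rows. Set
$$u=\frac{C-B_0}{2\sqrt m},\qquad B=\frac{\zeta B_0}{2\sqrt m}.$$
Then $\|u\|\le1$, and Hoeffding's inequality gives (5). Since $B+\zeta u\in\mathcal C$, we have $\frac L2\mathrm{OPT}\le1$. The output has rate 0, so Lemma A.1 gives
$$f(\hat T)\ge\frac{1-\delta}2\Big(1+\frac{\tau^2\zeta^2}{64}\Big).$$
The claim follows from $\Psi\le2(1+z^2)$. In both parts the rows of $g$ are almost surely distinct, so $\mathrm{OPT}>0$. ∎

In every clustering construction above, a subspace $V=\{HM\}$ with $o(d_1)$ columns in $H$ has $\dim P_UV=o(m)$. This proves the note on exact retraining.

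We now construct the loss required by Lemma A.1. This step determines the constant $z$.

**Lemma A.2.** Let $0<\zeta<z$, and let $\delta>0$ be sufficiently small in terms of $\kappa,b,\zeta$. Suppose $\|g\|=1$, $\|u\|\le1$ and $u\perp g$. Define
$$E=\big\{X:\ \langle X,g\rangle^2\le(1-\rho^2+\delta)\|X\|^2,\ \ |\langle X,u\rangle|\le\delta\|X\|\big\}.$$
Some $f\in\mathcal F_\kappa$ has minimum value 0 at $X^*=g+\zeta u$ and agrees with $\frac12\|X-g\|^2$ in value and gradient on $E$.

*Proof.* Put $p=-(\zeta/\beta)u$. We seek a function $h$ with 1-Lipschitz gradient such that
$$h=0\text{ and }\nabla h=0\text{ on }E,\qquad h(X^*)=\tfrac12\langle p,X^*\rangle,\qquad\nabla h(X^*)=p.$$
The condition of Lemma A.4 is immediate for two points of $E$. For $X\in E$ paired with $X^*$, it reads
$$2|\langle p,X\rangle|\le\|X-X^*\|^2-\|p\|^2.\tag{8}$$

Let $y=\|X-g\|^2$. The first condition defining $E$ gives $y\ge\rho^2-\delta$. Also $\|X\|\le2+y$. Using $z^2(\beta^{-2}-1)=\rho^2$, the right side of (8) minus the left side is at least
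$$y-\rho^2\zeta^2/z^2-2\zeta(1+1/\beta)\,\delta\,(2+y).$$
Since $\zeta<z$, this is positive for all $y\ge\rho^2-\delta$ when $\delta$ is small. Hence $h$ exists.

Now let $f(X)=\frac12\|X-g\|^2+\beta h(X)$. This function is $(1-\beta)$-strongly convex and $(1+\beta)$-smooth. At $X^*$ its gradient is $\zeta u+\beta p=0$, and its value is $\frac12\zeta^2\|u\|^2+\frac\beta2\langle p,X^*\rangle=0$. ∎

**Proof of Lemma A.1.** Translate the loss of Lemma A.2 by $B$. Run the method instead on
$$f_0(T)=\tfrac12\|T-B-g\|^2.$$
This run is independent of $u$. We show that, with probability $1-o(1)$, all its queries lie in $B+E$.

*The direction $g$.* Condition on the seed. The families $\mathcal V_t$ are then fixed and independent of $g$. For each member $V$, apply Lemma A.3 in $U^\perp$ to the projection of $V+\operatorname{span}(B)$ onto $U^\perp$. There are $e^{o(m)}=2^{o(N)}$ families, because (5) is only used with $m\le N$, which we may assume. A union bound shows that, except with probability
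$$2^{(b+o(1))N}(\rho^2-\delta)^{N/2}=o(1),$$
every table $T$ in every such $V$ satisfies
$$\langle T-B,g\rangle^2\le(1-\rho^2+\delta)\|T-B\|^2.$$
For a rate-0 output family, the same argument with threshold $\delta^2$ gives $|\langle\hat T-B,g\rangle|\le\delta\lambda$.

*The direction $u$.* Condition also on $g$, which fixes the whole run. For each point query or subspace query, and for the output, the vectors $P_U(T-B)$ lie in a fixed space of dimension $o(m)$. Its unit sphere has a $1/2$-net of size $5^{o(m)}$. Applying (5) to all these nets shows that
$$|\langle T-B,u\rangle|\le\delta\|P_U(T-B)\|$$
for all the tables concerned, except with probability $e^{o(m)-\delta^2m/32}=o(1)$.

On these events, every answer for $f_0$ is also the answer for $f$. By induction on the queries, the two runs coincide. This proves the inner-product bounds. A rate-0 output also lies in $B+E$, so
$$f(\hat T)=\tfrac12\|\hat T-B-g\|^2\ge\tfrac12(\lambda^2+1-2\delta\lambda)\ge\tfrac{1-\delta}2(1+\lambda^2).\qquad∎$$

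### A.3 Technical lemmas

**Lemma A.3.** Let $g$ be a uniform unit vector in $\mathbb R^N$, let $V$ have dimension $1\le d=o(N)$, and fix $\tau\in(0,1)$. Then
$$\Pr\big[\|P_Vg\|^2\ge\tau\big]=2^{\pm o(N)}(1-\tau)^{N/2}.$$

*Proof.* The variable $\|P_Vg\|^2$ has a beta density proportional to $x^{d/2-1}(1-x)^{(N-d)/2-1}$. By Stirling's formula, the normalizing constant is $2^{\pm o(N)}$. Bounding the density on $[\tau,1]$ gives the upper estimate. Integrating over $[\tau,\tau+1/N]$ gives the lower estimate. ∎

The last lemma is the extension criterion of Wells (1973) and Le Gruyer (2009). We include the conjugacy argument of Taylor, Hendrickx and Glineur (2017), which also works for infinite sets.

**Lemma A.4.** Let values $h_x\in\mathbb R$ and vectors $p_x\in\mathbb R^N$ be given on a nonempty subset of $\mathbb R^N$. Suppose every pair of its points satisfies
$$\big|h_x-h_y-\tfrac12\langle p_x+p_y,x-y\rangle\big|\le\tfrac14\big(\|x-y\|^2-\|p_x-p_y\|^2\big).$$
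Then some function $h$ on $\mathbb R^N$ with 1-Lipschitz gradient has these values and gradients.

*Proof.* Put $\psi_x=h_x+\frac12\|x\|^2$ and $\gamma_x=p_x+x$. The hypothesis becomes
$$\psi_y\ge\psi_x+\langle\gamma_x,y-x\rangle+\tfrac14\|\gamma_x-\gamma_y\|^2.$$
Define
$$\chi(\gamma)=\sup_y\big\{\langle y,\gamma\rangle-\psi_y+\tfrac14\|\gamma-\gamma_y\|^2\big\}.$$
At $\gamma=\gamma_x$ the supremum is attained by $y=x$. Thus $\chi(\gamma_x)=\langle x,\gamma_x\rangle-\psi_x$ and $x\in\partial\chi(\gamma_x)$.

The function $\chi$ is proper, closed and $\frac12$-strongly convex. Its conjugate $\psi$ is therefore convex and 2-smooth, with $\psi(x)=\psi_x$ and $\nabla\psi(x)=\gamma_x$. By cocoercivity of $\nabla\psi$, the map $x\mapsto\nabla\psi(x)-x$ is 1-Lipschitz. Take $h=\psi-\frac12\|\cdot\|^2$. ∎
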